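\documentclass{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\Rel}{{\mathcal R}_\varepsilon}
\newcommand{\Cont}{\textrm{Cont}_\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Codimension-Two Law for the Memory\\ of Quantized Switching Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the decision tree of a determinized switching controller grows when the quantization step $\eta$ tends to zero. The system has dimension $n$, is incrementally exponentially stable and is sampled with a fixed period; the specification depends on a scalar level. Under a transversality condition, which holds for almost every affine system with a polytopic safe set, we prove that at almost every level Girard's determinization of the safety controller has $O(\eta^{2-n})$ nodes if $n\ge3$ and $O(\log(1/\eta))$ nodes if $n=2$. A modified controller satisfies the same bounds, at almost every level, for all analytic systems and constraints, both for safety and for reachability in bounded time. For data of H\"older smoothness $k\ge1$ and $n\ge2$, the exponent is $\max(n-2,(n-1)/k)$, up to logarithmic factors. For time-optimal reachability it is $n-1$. Examples show that none of these exponents can be lowered by any partition into boxes.
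\end{abstract}

\end{frontmatter}

\section{Introduction}

Controllers synthesized from symbolic models (see e.g.~\cite{tabuada,GPT,Girard2012}) are tables with $O(\eta^{-n})$ entries, where $n$ is the dimension and $\eta$ the quantization step. Girard~\cite{Girard2013} proposed to compress such a table by bisecting the state space until one mode is acceptable throughout each box, ignoring the states from which the specification cannot be met. On a planar model of a building, two tables of about a million entries were reduced to trees with $27$ nodes for safety and $2249$ nodes for reachability. The bound given in~\cite{Girard2013} is $O(\eta^{-n})$ in both cases. It has since been shown that optimal determinization for decision diagrams is NP-complete~\cite{zapreev}, and tools for tree representations have been developed~\cite{dtcontrol,coshy}; in~\cite{dtcontrol}, determinization gives fewer than ten decision nodes on five of eight case studies. We know of no published bound that accounts for such small trees.

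In this paper, we ask whether the gap between $27$ and $2249$ reflects two different growth rates, and what would cause them. Quadtree estimates~\cite{hunter} suggest that boxes accumulate along hypersurfaces, which gives $\eta^{1-n}$ nodes. Our first contribution is to show that safety is cheaper by a full dimension. A box is split only when \emph{two different modes} are both on the verge of being unsafe, and this typically happens near a set of codimension two. For incrementally exponentially stable systems, at almost every level of the constraints and under a transversality condition, the tree of~\cite{Girard2013} has $O(\eta^{2-n})$ nodes for $n\ge3$, and $O(\log(1/\eta))$ nodes in the plane (Theorem~\ref{th:safe}). The condition holds for almost every affine system with a polytopic safe set, and we verify it for the building model.

Our second contribution is a synthesis rule which needs no transversality (Theorem~\ref{th:half}). At almost every level, it gives the same bounds for all analytic data, and the exponent $\max(n-2,(n-1)/k)$, up to logarithms, for data of smoothness $k$ and $n\ge2$. It also solves reachability problems in a time bounded independently of $\eta$. In contrast, the exponent of time-optimal reachability is $n-1$ (Theorem~\ref{th:reach}). Finally, all these exponents are attained, on whole intervals of levels, by examples for which no partition into boxes does better (Theorem~\ref{th:lower}). Thus the extra dimension is the price of time-optimality.

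Several ingredients are borrowed. Margin functions are standard in viability and reach-avoid problems~\cite{lygeros,margellos}. Their reduction to a finite horizon, which we prove as a preliminary step, is a controlled counterpart of the finite determination of~\cite{gilbert}. Our rule is a discrete-time barrier condition as in~\cite{agrawal}, and counting cubes through Taylor polynomials follows Yomdin~\cite{yomdin}. The codimension-two sets play a role similar to that of the dispersal lines on the barriers of differential games~\cite{isaacs}.

\section{Quantized Controllers and their Trees}

In this section, we fix the assumptions and recall the constructions of~\cite{Girard2013}.

\subsection{Switched systems and symbolic models}

Let $\dot{\bf x}=f_p({\bf x})$ be a switched system on $\R^n$ with a finite set of modes $P$, and let $F_p$ be the flow of $f_p$ over a fixed period $\tau$. For a word $w=p_1\dots p_j$, let $F_w=F_{p_j}\circ\dots\circ F_{p_1}$. A trajectory is a sequence with $x^{j}=F_{p_j}(x^{j-1})$. Throughout the paper, we assume that there are a metric $\V$ and constants $M\ge1$, $\lambda\in(0,1)$ such that, for all $x,y,p$,
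\begin{equation}\label{eq:stab}
\|x-y\|\le\V(x,y)\le M\|x-y\|,\qquad \V(F_p(x),F_p(y))\le\lambda\V(x,y).
\end{equation}
This is equivalent to incremental exponential stability of the sampled system: take $\V(x,y)=\sup_w\lambda^{-|w|}\|F_w(x)-F_w(y)\|$.

Let $Q_\eta$ be the quantizer onto the lattice $(2\eta/\sqrt n)\mathbb Z^n$, so that $\|Q_\eta(x)-x\|\le\eta$. The symbolic model has transitions $q\mapsto Q_\eta(F_p(q))$. We fix $a\ge1+M(2+\lambda)/(1-\lambda)$, use the precision $\varepsilon=a\eta\le1$, and let $\Rel(x)$ be the set of lattice points $q$ with $\V(Q_\eta(x),q)\le\varepsilon-\eta$. Then $Q_\eta(x)\in\Rel(x)$ and, as in~\cite[Theorem~1]{Girard2013},
\begin{equation}\label{eq:bisim}
q\in\Rel(x)\ \Longrightarrow\ \|x-q\|\le\varepsilon\ \text{ and }\ Q_\eta(F_p(q))\in\Rel(F_p(x)).
\end{equation}
Indeed, $\V(Q_\eta(F_p(x)),Q_\eta(F_p(q)))\le\lambda(\varepsilon-\eta+M\eta)+2M\eta\le\varepsilon-\eta$.

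\subsection{Specifications}

Let $d_T\le d_S$ be two functions on $\R^n$, each the minimum of finitely many locally Lipschitz functions called \emph{constraints}. The safe and target sets at \emph{level} $s$ are
$$
Y_S(s)=\{x\mid d_S(x)\ge s\},\qquad Y_T(s)=\{x\mid d_T(x)\ge s\}.
$$
For safety problems, $d_T$ is ignored. The level ranges over a bounded open interval, and we assume that a closed cube $\Omega$ contains every $Y_S(s)$ in its interior. By~(\ref{eq:stab}), a large closed $\V$-ball $X\supseteq\Omega$ is invariant under all the $F_p$. Rescaling the levels, we may assume that $d_S$ and $d_T$ are $1$-Lipschitz on the $2$-neighborhood of $X$. If $\Cont(Y)$ denotes the set of points whose closed $\varepsilon$-ball lies in $Y$, then $Y_S(s+\varepsilon)\subseteq\Cont(Y_S(s))$, and similarly for $Y_T$.

A word \emph{succeeds} from $x$ at level $s$ if its trajectory lies in $Y_S(s)$ and ends in $Y_T(s)$. Let $J_s(x)\le+\infty$ be the least length of such a word.

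\begin{definition}
Let $\alpha>0$. At level $s$, a control law $\kappa:Y_S(s)\to P$ is
\begin{itemize}
\item $\alpha$-safe if the closed loop stays in $Y_S(s)$ from every state that has an infinite trajectory in $Y_S(s+\alpha)$;
\item $\alpha$-reaching if the closed loop reaches $Y_T(s)$, without leaving $Y_S(s)$, from every $x$ with $J_{s+\alpha}(x)<+\infty$;
\item $\alpha$-optimal if it does so in at most $J_{s+\alpha}(x)$ steps.
\end{itemize}
\end{definition}

The \emph{safety map} of~\cite{Girard2013} is $\K(q)=\bigcup_{q'\in\Rel(q)}\K_\varepsilon(q')$, where we take for $\K_\varepsilon$ the most permissive safety controller of the symbolic model for $\Cont(Y_S(s))$.

For the \emph{reachability map}, we take for $\K_\varepsilon$ the most permissive time-optimal controller of the symbolic model for $(\Cont(Y_S(s)),\Cont(Y_T(s)))$. Let $\tilde J(q)$ be the least entry time among the states of $\Rel(q)$; then $\K(q)$ is the union of the sets $\K_\varepsilon(q')$ over the minimizers $q'$. When $\tilde J(q)=+\infty$ or $q\notin Q_\eta(Y_S(s)\setminus Y_T(s))$, the mode is unconstrained and we set $\K(q)=\emptyset$.

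A \emph{determinization} of a map $\K$ is a single-valued map $\K_d$ with $\K_d(q)\in\K(q)$ whenever $\K(q)\neq\emptyset$. By~(\ref{eq:bisim}) and~\cite[Theorems~4 and~5]{Girard2013}, the law $\K_d\circ Q_\eta$ is $2\varepsilon$-safe for the safety map and $2\varepsilon$-optimal for the reachability map.

\subsection{Bisection trees}

The \emph{bisection tree} of $\K$ has root $\Omega$. A box is a leaf if some mode belongs to all the non-empty sets $\K(q)$, where $q$ ranges over its lattice points. Otherwise it is \emph{split} into two halves, the coordinates being used in cyclic order. The tree encodes a determinization, and $\K_d\circ Q_\eta$ is constant on one box per leaf. All boxes in this paper are axis-parallel.

The letters $c,C$ and the notation $O(\cdot)$ stand for positive constants which may depend on the system, on the constraints, on $a$ and, unless otherwise stated, on $s$. They do not depend on $\eta$, which is assumed small. We write
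$$
\Phi_m(\eta)=\eta^{-m}\ \text{ if } m>0,\qquad \Phi_0(\eta)=\log(1/\eta),\qquad \Phi_{-1}(\eta)=1.
$$
The nodes whose depth is a multiple of $n$ are dyadic subcubes of $\Omega$. A split cube contains two lattice points, so its side $r$ satisfies $\varepsilon\le Cr$. Every split node is a split cube or lies at most $n-1$ generations below one. Hence, if $S(r)$ is the number of split cubes of side $r$, the number of nodes is at most
\begin{equation}\label{eq:size}
1+2^{n+1}\sum_{r\ge c\eta,\ r\text{ dyadic}}S(r).
\end{equation}
In particular, $S(r)=O(r^{-m})$ gives $O(\Phi_m(\eta))$ nodes.

\section{Margin Functions}

In this section, we show that near most levels the control problem is governed by finitely many functions. With maxima taken over the trajectories starting at $x^0=x$, let
$$
h^L(x)=\max_{|w|=L}\ \min_{0\le j\le L}d_S(x^j),\qquad
\rho^L(x)=\max_{|w|\le L}\ \min\Big(d_T(x^{|w|}),\min_{0\le j\le|w|}d_S(x^j)\Big).
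$$
As $L\to\infty$, $h^L$ decreases to the \emph{safety margin} $h$ and $\rho^L$ increases to the \emph{reachability margin} $\rho$. Since $P$ is finite, $h(x)\ge s$ if and only if $x$ has an infinite trajectory in $Y_S(s)$.

We let $v$ stand for $h$ or $\rho$, and we set $v_p=v\circ F_p$ and $H=\max_pv_p$. All these functions are $M$-Lipschitz on $X$, so $v^L\to v$ uniformly on $X$. Moreover,
\begin{equation}\label{eq:dp}
v\le d_S,\qquad h\le\max_ph_p,\qquad \rho\le\max(d_T,\max_p\rho_p).
\end{equation}
Let $E(v)$ be the set of numbers $s$ such that $v$ is constantly equal to $s$ along some infinite trajectory in $X$.

\begin{lem}\label{lem:sard}
The set $E(v)$ is closed and has Hausdorff dimension zero.
\end{lem}

\begin{pf}
Closedness follows from the compactness of $X\times P^{\mathbb N}$. For $s\in E(v)$, let $\mathcal L_j(s)$ be the set of words formed by the first $j$ modes of the infinite trajectories in $X$ along which $v=s$. Tails of such trajectories have the same property, so $\mathcal L_{j\ell}(s)\subseteq\mathcal L_\ell(s)^j$. If $\mathcal L_j(s)$ and $\mathcal L_j(t)$ share a word, then comparing the two states reached at time $j$ gives $|s-t|\le C_0\lambda^j$, with $C_0=M^2\,\mathrm{diam}\,X$.

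Let $\theta(s)=\inf_jj^{-1}\log|\mathcal L_j(s)|$ and fix $\sigma>0$. For each $s$, choose $\ell$ such that $\log|\mathcal L_\ell(s)|\le\ell(\theta(s)+\sigma)$. Sort the elements of $E(v)$ into countably many classes according to the pair $(\ell,\mathcal L_\ell(s))$. In the class $(\ell,\mathcal L)$, each $\mathcal L_{j\ell}(s)$ is a subset of $\mathcal L^j$ with at least $e^{j\ell\theta(s)}\ge|\mathcal L|^je^{-\sigma j\ell}$ elements. These subsets are disjoint for levels more than $C_0\lambda^{j\ell}$ apart. Therefore, for all $j$, the class is covered by at most $e^{\sigma j\ell}$ intervals of length $2C_0\lambda^{j\ell}$. It follows that $E(v)$ has dimension at most $\sigma/\log(1/\lambda)$, and $\sigma$ is arbitrary. $\blacksquare$
\end{pf}

The \emph{truncation} of a function $u$ to $[b,b']$ is $\min(b',\max(b,u))$.

\begin{lem}\label{lem:finite}
Every $s_0\notin E(v)$ has a neighborhood $I$ for which there exist $\delta>0$ and integers $N,L$ such that, for all $s\in I$:
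\begin{enumerate}
\item[(i)] no trajectory $x^0,\dots,x^N$ in $X$ satisfies $|v(x^j)-s|\le\delta$ for all $j$;
\item[(ii)] on $X$, $v$ and $v^L$ have the same truncation to $[s-\delta,s+\delta]$.
\end{enumerate}
\end{lem}

\begin{pf}
It is enough to treat $s=s_0$ and then to halve $\delta$. By compactness, there are $\delta$ and $N$ such that (i) holds with $2\delta$ in place of $\delta$. Choose $L_0$ with $|v-v^{L_0}|\le\delta$ on $X$, and let $L=N+L_0$. Let $|t-s|\le\delta$.

For $v=h$, we have $h\le h^L$. Suppose that $h^L(x)\ge t$, with a trajectory $x^0,\dots,x^L$ in $Y_S(t)$. For $j\le N$, we have $h^{L_0}(x^j)\ge t$ and so $h(x^j)\ge s-2\delta$. Hence $h(x^j)>s+2\delta>t$ for some $j\le N$. Continuing safely from $x^j$ gives $h(x)\ge t$.

For $v=\rho$, we have $\rho^L\le\rho$. Suppose that $\rho(x)>t$ and take a word succeeding from $x$ at level $t$. If its length is at most $N$, then $\rho^L(x)\ge t$. Otherwise $\rho(x^j)\ge t$ for all $j\le N$, hence $\rho(x^j)>s+2\delta$ for some $j\le N$. Then $\rho^{L_0}(x^j)\ge t$, and again $\rho^L(x)\ge t$.

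In both cases, no such $t$ lies strictly between $v(x)$ and $v^L(x)$, which proves~(ii). $\blacksquare$
\end{pf}

A \emph{wall} is a function $g=d\circ F_w$, where $d$ is a constraint. Its length and its first mode are those of $w$. The function $v^L\circ F_p$ is a finite combination, by minima and maxima, of walls with first mode $p$ and length at most $L+1$.

We shall also use the following consequence of the Hardy--Littlewood maximal inequality. If $\mu$ is a finite Borel measure on $\Omega$ and $u$ is continuous, then for almost every $s$ there is a constant $C$ such that
\begin{equation}\label{eq:HL}
\mu\{x\in\Omega\mid |u(x)-s|\le t\}\le Ct\quad\text{for all }t>0.
\end{equation}

\section{Size of the Determinized Controllers}

We now bound the bisection trees of the two maps of~\cite{Girard2013}.

\subsection{Safety controllers}

\begin{definition}
Assume that the maps $F_p$ and the constraints are continuously differentiable. A level $s$ is transversal if, for any two walls $g,g'$ with different first modes, $\nabla g(x)$ and $\nabla g'(x)$ are linearly independent at every $x\in\Omega$ where $g(x)=g'(x)=s$.
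\end{definition}

\begin{thm}\label{th:safe}
If $s\notin E(h)$ is transversal, then the bisection tree of the safety map has $O(\Phi_{n-2}(\eta))$ nodes.
\end{thm}

\begin{pf}
We first show that, whenever $\K(q)\ne\emptyset$,
\begin{equation}\label{eq:sandwich}
\{p\mid h_p(q)\ge s+2\varepsilon\}\subseteq\K(q)\subseteq\{p\mid h_p(q)\ge s\}.
\end{equation}
If $p\in\K(q)$, some $q'\in\Rel(q)$ has an infinite symbolic trajectory in $\Cont(Y_S(s))$ with first mode $p$. By~(\ref{eq:bisim}), the same modes keep the trajectory from $q$ in $Y_S(s)$, so $h_p(q)\ge s$. Conversely, let $h_p(q)\ge s+2\varepsilon$. Since $\K(q)\neq\emptyset$, there is $q'\in\Rel(q)\cap\Cont(Y_S(s))$. Some trajectory from $q$ with first mode $p$ lies in $Y_S(s+2\varepsilon)$ from time $1$ on. By~(\ref{eq:bisim}), the symbolic trajectory from $q'$ with the same modes lies in $\Cont(Y_S(s))$. As $\K_\varepsilon$ is most permissive, $p\in\K_\varepsilon(q')\subseteq\K(q)$.

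Let $B$ be a split cube of side $r$. At least two different modes $p,p'$ occur in the sets $\K(q)$, $q\in B$, and each of them is missing from some non-empty $\K(q)$, $q\in B$. By~(\ref{eq:sandwich}), each of $h_p$ and $h_{p'}$ takes on $B$ a value at least $s$ and a value less than $s+2\varepsilon$. Since $\varepsilon\le Cr$,
$$
|h_p-s|\le Cr\quad\text{and}\quad|h_{p'}-s|\le Cr\quad\text{on }B.
$$
Apart from a bounded number of large cubes, we have $Cr<\delta$. Lemma~\ref{lem:finite} then shows that $B$ lies in the union of the sets
$$
\{x\in\Omega\mid |g(x)-s|\le Cr,\ |g'(x)-s|\le Cr\},
$$
taken over the finitely many pairs of walls of length at most $L+1$ with different first modes. The map $(g,g')$ is a submersion near the compact set $\{x\in\Omega\mid g(x)=g'(x)=s\}$, which is empty if $n=1$. Covering this set by finitely many charts shows that each of the sets above has volume $O(r^2)$. Thus $S(r)=O(r^{2-n})$, and we conclude by~(\ref{eq:size}). $\blacksquare$
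\end{pf}

For affine systems, transversality reduces to an algebraic condition.

\begin{prop}\label{prop:affine}
Let $f_p(x)=A_px+b_p$ and let the constraints be affine and non-constant. If walls with different first modes are always different functions, then all but countably many levels are transversal. For given $\tau$ and constraints, this holds for Lebesgue almost every $(A_p,b_p)_{p\in P}$.
\end{prop}

\begin{pf}
The walls are non-constant affine functions. If a pair $g,g'$ violates transversality at $s$, the hyperplanes $\{g=s\}$ and $\{g'=s\}$ coincide. If this happens at two levels, then $g=g'$. The first claim follows since there are countably many pairs.

For two given constraints and words, the identity $g=g'$ is an analytic condition on $(A_p,b_p)_{p\in P}$. It is thus enough to show that it fails somewhere. Taking the $A_p$ equal to a common multiple of the identity, we can obtain $F_p(x)=tx+(1-t)z_p$ for any $t\in(0,1)$ and $z_p\in\R^n$. If the constraint is $\langle u,x\rangle+b$ and $w=p_1\dots p_j$, then
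$$
g(x)=t^j\langle u,x\rangle+(1-t)\sum_{i=1}^jt^{j-i}\langle u,z_{p_i}\rangle+b.
$$
Suppose that $g=g'$ for all $t$ and $(z_p)$. The linear parts give $j=j'$ and $u=u'$. The coefficients of $t^j$ at $x=0$ then give $\langle u,z_{p_1}\rangle=\langle u,z_{p_1'}\rangle$ for all $(z_p)$, which is false when $p_1\neq p_1'$. $\blacksquare$
\end{pf}

\subsection{Reachability controllers}

A single wall can force a change of the time-optimal mode, so the previous argument loses one dimension. The resulting bound needs neither smoothness nor transversality.

\begin{thm}\label{th:reach}
For almost every level $s$, the bisection tree of the reachability map has $O(\Phi_{n-1}(\eta))$ nodes.
\end{thm}

\begin{pf}
Let $s\notin E(\rho)$ be such that~(\ref{eq:HL}) holds for the Lebesgue measure and every wall, and let $L$ be given by Lemma~\ref{lem:finite}. Consider a cube $B$ on which no wall of length at most $L$ takes a value in $[s,s+2\varepsilon]$. As $B$ is connected, a word of length at most $L$ either fails at level $s$ from all points of $B$, or succeeds at level $s+2\varepsilon$ from all of them. By~(\ref{eq:bisim}), it accordingly fails or succeeds for the symbolic specification from all $q'\in\Rel(q)$, $q\in B$.

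Let $q\in B$ with $\K(q)\neq\emptyset$. Then $\rho(q)\ge s$, so $\rho^L(q)\ge s$ and some word of length at most $L$ succeeds from $q$. The empty word does not, since $d_T(q)\ge s+2\varepsilon$ would put the whole cell of $q$ in $Y_T(s)$. Hence $\K(q)$ is the set of first modes of the shortest succeeding words. This set does not depend on $q$, so $B$ is not split.

A split cube of side $r$ therefore lies in $\{x\in\Omega\mid|g(x)-s|\le Cr\}$ for one of finitely many walls $g$. These sets have volume $O(r)$, whence $S(r)=O(r^{1-n})$. $\blacksquare$
\end{pf}

\section{Complexity Reduction without Transversality}

When two walls coincide or are tangent, the proof of Theorem~\ref{th:safe} no longer confines the splits to a set of codimension two. We remedy this by enabling all the modes whose margin is comparable to the best one.

\subsection{The halving rule}

Let $\hat v$ be defined like $v$, using the trajectories of the symbolic model; it is the solution of a bottleneck path problem on a finite graph. Let $\hat v_p(q)=\hat v(Q_\eta(F_p(q)))$ and $\hat H=\max_p\hat v_p$. By~(\ref{eq:bisim}),
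\begin{equation}\label{eq:approx}
|\hat v_p(Q_\eta(x))-v_p(x)|\le\varepsilon\quad\text{for all }x\in X.
\end{equation}

\begin{definition}
The halving map is given by $\K^\sharp(q)=\emptyset$ if $\hat H(q)<s+6\varepsilon$, and otherwise by
$$
\K^\sharp(q)=\big\{p\in P\mid \hat v_p(q)-s\ge\tfrac12(\hat H(q)-s)\big\}.
$$
\end{definition}

The margin may decrease under this rule, but it cannot stay small for long.

\begin{lem}\label{lem:correct}
Let $s\notin E(v)$. There is a constant $A$ with the following property, for small $\eta$ and any determinization $\K^\sharp_d$ of the halving map.
\begin{enumerate}
\item[(i)] If $v=h$, the law $\K^\sharp_d\circ Q_\eta$ is $A\varepsilon$-safe.
\item[(ii)] If $v=\rho$, it becomes $A\varepsilon$-reaching, with entry times bounded independently of $\eta$, once its value is overwritten on finitely many boxes. These boxes and their modes do not depend on $\eta$.
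\end{enumerate}
\end{lem}

\begin{pf}
Take $\delta,N$ from Lemma~\ref{lem:finite}, let $A=7\cdot4^{N+1}$ and assume $A\varepsilon\le\delta$. Let $v(x)-s\ge7\varepsilon$, and assume $x\notin Y_T(s)$ if $v=\rho$. By~(\ref{eq:dp}), $x\in Y_S(s)$ and $H(x)\ge v(x)$. By~(\ref{eq:approx}), $\K^\sharp(Q_\eta(x))\neq\emptyset$ and each of its elements $p$ satisfies
\begin{equation}\label{eq:quarter}
v(F_p(x))-s\ \ge\ \tfrac12(H(x)-s)-\tfrac32\varepsilon\ \ge\ \tfrac14(v(x)-s).
\end{equation}
Consider the closed loop from $x^0$ with $v(x^0)\ge s+A\varepsilon$. Unless the target is reached first, $v(x^j)\ge s+7\varepsilon$ for all $j\le N+1$. By Lemma~\ref{lem:finite}(i), $v(x^j)>s+\delta$ for some $j\in\{1,\dots,N+1\}$. For $v=h$, restarting from $x^j$ proves (i).

For $v=\rho$, compute the reachability map once, with a fixed step $\eta_0$ such that $2a\eta_0\le\min(\delta,1)$. The set $D=\{x\mid\tilde J(Q_{\eta_0}(x))<+\infty\}$ is a finite union of boxes. By~(\ref{eq:bisim}), it lies in $Y_S(s)$ and contains $\{\rho>s+\delta\}$. On $D$, we use a determinization of this fixed map. By~(\ref{eq:bisim}) again, $\tilde J\circ Q_{\eta_0}$ then decreases strictly until $Y_T(s)$ is reached, so the state does not leave $D$ before that time. The closed loop reaches $D\cup Y_T(s)$ within $N+1$ steps, and $Y_T(s)$ within a bounded number of further steps. $\blacksquare$
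\end{pf}

The modification in (ii) amounts to attaching copies of the bisection tree to some leaves of a fixed tree. It multiplies the size by at most a constant.

\subsection{Size of the tree}

For a real number $k\ge1$, write $k=m+\gamma$ with $m$ an integer and $0<\gamma\le1$. A map has \emph{smoothness} $k$ if its derivatives of order $m$ exist and are locally $\gamma$-H\"older. Let
$$
\beta=\max\Big(n-2,\ \frac{n-1}{k}\Big).
$$
We say that a function $\sigma$-\emph{oscillates} on a cube if it takes there a value greater than $\sigma$ and a value less than $-\sigma$.

\begin{lem}\label{lem:count}
Let $n\ge2$ and let $\psi:\R^n\to\R$ have smoothness $k$. For $0<\sigma\le1$, the number $G(r,\sigma)$ of dyadic subcubes of $\Omega$ of side $r$ on which $\psi$ $\sigma$-oscillates is zero if $r<c\sigma$, and always satisfies $r\,G(r,\sigma)\le C\sigma^{-\beta}$.
\end{lem}

\begin{pf}
The first claim holds because $\psi$ is Lipschitz on $\Omega$. Let $c_0$ be a small constant. If $r\ge c_0\sigma^{1/k}$, the trivial bound $G\le Cr^{-n}$ is enough. This settles $k=1$, and we now assume $c\sigma\le r<c_0\sigma^{1/k}$.

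Let $1<k\le2$. Let $R$ be the largest dyadic side not exceeding $c_1(\sigma/r)^{1/(k-1)}$, where $c_1$ is small. If $c_0$ is small enough in terms of $c_1$, then $R\ge r$. A dyadic cube of side $R$ which contains a counted cube has a point $z$ with $\|\nabla\psi(z)\|\ge2\sigma/(\sqrt n\,r)$. Throughout this cube, $\|\nabla\psi-\nabla\psi(z)\|\le CR^{k-1}\le\frac12\|\nabla\psi(z)\|$. Any two zeros $x,y$ of $\psi$ in it thus satisfy
$$
|\langle\nabla\psi(z),x-y\rangle|\le\tfrac12\|\nabla\psi(z)\|\,\|x-y\|.
$$
Hence their projections on $\nabla\psi(z)^\perp$ are at distance at least $\frac{\sqrt3}2\|x-y\|$, and the zeros meet $O((R/r)^{n-1})$ subcubes of side $r$. Each counted cube contains a zero, so
$$
r\,G(r,\sigma)\le CrR^{-n}(R/r)^{n-1}\le Cr^{2-n}(r/\sigma)^{1/(k-1)}.
$$
The right-hand side is monotone in $r$. It is $O(\sigma^{2-n})$ at $r=c\sigma$ and $O(\sigma^{-(n-1)/k})$ at $r=c_0\sigma^{1/k}$.

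Let $k>2$. If $n\ge3$, then $\beta=n-2$ and the case $k=2$ applies. If $n=2$, let $R$ be the largest dyadic side not exceeding $c_0\sigma^{1/k}$. On each square of side $R$, $\psi$ is within $\sigma$ of a Taylor polynomial of bounded degree, which changes sign on each counted subsquare. The zero set of a non-zero polynomial of bounded degree meets $O(R/r)$ such subsquares~\cite{wongkew}. Thus $r\,G(r,\sigma)\le C/R\le C\sigma^{-1/k}$. $\blacksquare$
\end{pf}

\begin{thm}\label{th:half}
Let $v=h$ or $v=\rho$. For almost every level $s$, the number of nodes of the bisection tree of the halving map is
\begin{enumerate}
\item[(i)] $O(\Phi_{n-2}(\eta))$ if the maps $F_p$ and the constraints are real analytic;
\item[(ii)] $O(\eta^{-\beta}\log^3(1/\eta))$ if they have smoothness $k\ge1$ and $n\ge2$.
\end{enumerate}
Consequently, trees of these sizes encode $O(\eta)$-safe laws, and $O(\eta)$-reaching laws with bounded entry times.
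\end{thm}

\begin{pf}
By Lemma~\ref{lem:sard}, countably many intervals $I$ as in Lemma~\ref{lem:finite} cover almost every level. We fix one of them. Let $W$ be the set of walls of length at most $L+1$, let $u_p=v^L\circ F_p$ and $\sigma=\varepsilon/|W|$. Let $s\in I$ and let $B$ be a split cube of side $r$. We establish two properties of $B$.

First, with a constant $C_1$ independent of $s$,
\begin{equation}\label{eq:layer}
|H-s|\le C_1r\quad\text{on }B.
\end{equation}
Indeed, take $q\in B$ with $\K^\sharp(q)\neq\emptyset$ and $p$ with $v_p(q)=H(q)$. Let $m=H(q)-s\ge0$ and $\Delta=M\sqrt n\,r+\varepsilon$. At all lattice points of $B$, we have $\hat v_p-s\ge m-\Delta$ and $\hat H-s\le m+\Delta$. If $m\ge3\Delta$, then $p$ belongs to all the non-empty values of $\K^\sharp$ on $B$, and $B$ is a leaf. So $m<3\Delta$, which gives~(\ref{eq:layer}).

We discard the bounded number of split cubes for which $C_1r+\varepsilon\ge\delta$. The second property is that some difference $g-g'$, with $g,g'\in W$, $\sigma$-oscillates on $B$. Suppose not. Then for any two walls, $g'\ge g-\sigma$ on $B$ or $g\ge g'-\sigma$ on $B$. Since every tournament has a Hamiltonian path, we can number the walls so that $g_{i+1}\ge g_i-\sigma$ on $B$. The functions $g_i+i\sigma$ are then totally ordered on $B$. Substituting them for the $g_i$ in the expression of $u_p$ yields a function $\tilde u_p$ which coincides with one of them on $B$ and satisfies $u_p\le\tilde u_p\le u_p+\varepsilon$. One $\tilde u_p$ dominates the others on $B$, and for this mode
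$$
u_p\ge\max_{p'}u_{p'}-\varepsilon\quad\text{on }B.
$$
By~(\ref{eq:layer}) and Lemma~\ref{lem:finite}(ii), $\max_{p'}u_{p'}=H$ on $B$. Hence $|u_p-s|<\delta$ and $u_p=v_p$ on $B$. By~(\ref{eq:approx}), $\hat v_p\ge\hat H-3\varepsilon$ at the lattice points of $B$, so that $p\in\K^\sharp(q)$ whenever $\hat H(q)\ge s+6\varepsilon$. This contradicts the fact that $B$ is split.

(i) Let $Z$ be the union of the zero sets in $\Omega$ of those differences $g-g'$ which are not identically zero. It is a compact subanalytic set of dimension at most $n-1$, independent of $s\in I$. By the uniformization theorem~\cite[Theorem~0.1]{bierstone}, $Z$ is the image under an analytic map of a compact analytic manifold of the same dimension. The image $\mu$ of a Riemannian volume is a finite measure on $Z$. As the map is Lipschitz, $\mu$ gives mass at least $cr^{n-1}$ to every ball of radius $r\le\mathrm{diam}\,\Omega$ centered on $Z$.

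By the second property, each split cube of side $r$ contains a point of $Z$. The balls of radius $r$ centered at these points have bounded overlap, and by~(\ref{eq:layer}), $|H-s|\le Cr$ on their intersections with $\Omega$. Applying~(\ref{eq:HL}) to $\mu$ and $H$, we obtain for almost every $s\in I$
$$
S(r)\le Cr^{1-n}\mu\{|H-s|\le Cr\}=O(r^{2-n}).
$$

(ii) Let $\Gamma(s,\sigma)$ be the number of dyadic cubes, of all sides, which satisfy~(\ref{eq:layer}) and on which some $g-g'$ $\sigma$-oscillates. A given cube of side $r$ satisfies~(\ref{eq:layer}) for a set of levels of length at most $2C_1r$. By Lemma~\ref{lem:count},
$$
\int_I\Gamma(s,2^{-j})\,ds\le Cj2^{j\beta}\quad\text{for all }j\ge1.
$$
Hence $\sum_jj^{-3}2^{-j\beta}\Gamma(s,2^{-j})$ is finite for almost every $s\in I$. Since $\Gamma$ is non-increasing in $\sigma$, we get $\Gamma(s,\sigma)=O(\sigma^{-\beta}\log^3(1/\sigma))$.

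Both bounds now follow from~(\ref{eq:size}), and the last claim from Lemma~\ref{lem:correct}. $\blacksquare$
\end{pf}

The tool~\cite{dtcontrol} also allows splits along arbitrary hyperplanes. These halve the exponent.

\begin{cor}\label{cor:oblique}
Let $n\ge3$ and let the maps $F_p$ and the constraints be real analytic. For almost every $s$, trees with $O(\eta^{-(n-2)/2})$ affine tests encode $O(\eta)$-safe and $O(\eta)$-reaching laws.
\end{cor}

\begin{pf}
Stop the bisection at the largest dyadic side $r\le c\sqrt\varepsilon$. By the previous proof, the tree then has $O(r^{2-n})$ nodes. If $c$ is small, then on the $\eta$-neighborhood of each remaining split cube the walls in $W$ are within $\varepsilon/2$ of affine functions. A bounded number of affine tests on $x$ determines the order of these functions at $x$, hence a mode with $u_p(x)\ge\max_{p'}u_{p'}(x)-\varepsilon$. As above, $v_p(x)\ge H(x)-\varepsilon$. Thus~(\ref{eq:quarter}) holds, and the proof of Lemma~\ref{lem:correct} applies. $\blacksquare$
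\end{pf}

\section{Lower Bounds}

We say that a law \emph{uses $m$ boxes} if $Y_S(s)$ is covered by $m$ boxes on each of which the law is constant, and similarly for convex sets. The following bounds therefore apply to all synthesis methods and all choices of splits. We do not normalize the Lipschitz constants here, as this would only rescale $s$ and $\alpha$.

\begin{thm}\label{th:lower}
Let $n\ge2$ and consider the two modes $\dot{\bf x}=-{\bf x}\pm2e_1$, with $\tau=\log2$. For each of the following statements, there exist constraints and $c,s_0>0$ such that it holds for all $|s|<s_0$ and all small $\alpha$.
\begin{enumerate}
\item[(i)] The constraints are affine, and every $\alpha$-safe or $\alpha$-reaching law uses at least $c\,\Phi_{n-2}(\alpha)$ boxes.
\item[(ii)] The constraints have a given smoothness $k\ge1$, and every $\alpha$-safe or $\alpha$-reaching law uses at least $c\,\alpha^{-(n-1)/k}/\log^2(1/\alpha)$ boxes.
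\item[(iii)] The constraints are quadratic, and every $\alpha$-safe or $\alpha$-reaching law uses at least $c\,\alpha^{-(n-2)/2}$ convex sets.
\item[(iv)] The constraints are affine, and every $\alpha$-optimal law uses at least $c\,\alpha^{1-n}$ boxes.
\end{enumerate}
\end{thm}

\begin{pf}
We have $F_\pm(x)=x/2\pm e_1$. In cases (i)--(iii), $d_S$ will be positive on the segment $[-\frac34,\frac34]e_1$, and $d_T=\min(d_S,\frac16-\|x-\frac23e_1\|_\infty)$. From the origin, the two trajectories with alternating modes lie in this segment, except at time $1$, and converge to the cycle $\pm\frac23e_1$. By contraction, there is a small cube $U$ centered at $0$ with the following property, for small $s$ and $\alpha$. If $x\in U$ and
$$
d_S(F_p(x))\ge s+\alpha,\qquad d_S(F_{-p}(x))<s,
$$
then the alternating trajectory with first mode $p$ stays in $Y_S(s+\alpha)$ and reaches $Y_T(s+\alpha)$, while $x\notin Y_T(s)$. Every $\alpha$-safe or $\alpha$-reaching law must then select $p$ at $x$, and we say that $p$ is \emph{forced} at $x$.

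A box containing $y$ and $y'$ contains their coordinatewise minimum $y\wedge y'$. If all the entries of a vector $b$ are at least $1$, then
\begin{equation}\label{eq:wedge}
\langle b,y\wedge y'\rangle\le\tfrac12\langle b,y+y'\rangle-\tfrac12\|y-y'\|_1.
\end{equation}

(i) Let $b_+=(1,\dots,1)$, $b_-=b_++e_2$ and
$$
d_S(x)=\min\big(1-\langle b_+,x\rangle,\ 1+\langle b_-,x\rangle,\ 3-\|x\|_\infty\big).
$$
On $U$, write $x=-6se_1+4se_2+2y$. Then $d_S(F_\pm(x))=s\mp\langle b_\pm,y\rangle$. So $-$ is forced where both $\langle b_\pm,y\rangle$ are at least $\alpha$, and $+$ is forced where both are at most $-\alpha$.

If $n\ge3$, the affine subspace $\langle b_+,y\rangle=\langle b_-,y\rangle=\alpha$ contains $c\alpha^{2-n}$ points of $U$ with $\|y-y'\|_1\ge4\alpha$ for each pair. The mode $-$ is forced at these points, while by~(\ref{eq:wedge}) the mode $+$ is forced at each $y\wedge y'$. So they require distinct boxes.

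If $n=2$, take $y^j=4^j\alpha(3,-1)$ for $0\le j\le c\log(1/\alpha)$. The mode $-$ is forced at $y^j$. For $i<j$, the mode $+$ is forced at $y^i\wedge y^j=\alpha(3\cdot4^i,-4^j)$, and we conclude in the same way.

(ii) Let $\chi$ be smooth, positive on $(-\frac78,\frac78)$ and zero elsewhere. Let $\psi$ be a function of the $n-1$ coordinates other than $x_2$, bounded by $1$ and supported where these coordinates are small. Let
$$
d_S(x)=\min\big(x_2+\chi(x_1)+\psi(x-e_1)-\psi(x+e_1),\ 3-\|x\|_\infty\big).
$$
The cube $U$ can be chosen independently of $\psi$, and $d_S(F_\pm(x))=y_2\pm\psi(y)$ for $x=2y\in U$. On the hyperplane $y_2=s$, the mode $\pm$ is forced where $\pm\psi\ge\alpha$.

In the projection of $U/2$ along $e_2$, choose disjoint boxes $B_j$ having one side of length $c/j^2$ and the others of length $c$. For large $j$, let $G_j$ be the set of points of $2^{-j}\mathbb Z^{n-1}\cap B_j$ at distance at least $2^{-j}$ from the boundary of $B_j$. Let $\varphi:\R^{n-1}\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)^{n-1}$, with $\varphi(0)=1$. Define
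$$
\psi=\sum_j\sum_{z\in G_j}\pm2^{-jk}\varphi(2^j(\cdot-z)),
$$
with opposite signs at adjacent points of $G_j$. The terms have disjoint supports and uniformly bounded H\"older norms of order $k$, so $\psi$ has smoothness $k$. Let $j$ be the largest integer with $2^{-jk}\ge\alpha$, and place $G_j$ in the hyperplane $y_2=s$. A box containing two of its points contains two adjacent ones, where opposite modes are forced. Hence at least $|G_j|\ge c2^{j(n-1)}/j^2$ boxes are required.

(iii) We may assume $n\ge3$. Let $\zeta(x)=x_1+x_3^2+\dots+x_n^2$ and
$$
d_S(x)=\min\big(1+x_2-\zeta(x),\ 1+x_2+\zeta(x),\ 3-\|x\|_\infty\big).
$$
For $x=2y\in U$, $d_S(F_\pm(x))=y_2\mp\zeta(y)$. The mode $-$ is forced on the set $\{y_2=s,\ \zeta(y)=\alpha\}$. This set contains $c\alpha^{-(n-2)/2}$ points of $U$ whose vectors $(y_3,\dots,y_n)$ are at mutual distance at least $3\sqrt\alpha$. At the midpoint of any two of them, $\zeta\le\alpha-\frac94\alpha<-\alpha$, so $+$ is forced. They require distinct convex sets.

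(iv) Let $\xi(x)=x_1+\dots+x_n$, $d_S=3-\|x\|_\infty$ and $d_T=\min(d_S,1-\xi,\xi-\frac14)$. The modes act by $\xi\mapsto\xi/2\pm1$. Let $x$, $s$ and $\alpha$ be small. Then neither $x$ nor $F_-(x)$ is in $Y_T(s)$. The words $++$, $+-$ and $-+$ lead to values of $\xi$ close to $\frac32$, $-\frac12$ and $\frac12$ respectively. The first two fail at level $s$, and the last one gives $J_{s+\alpha}(x)\le2$.

If $\xi(x)\le-2s-2\alpha$, then $J_{s+\alpha}(x)=1$ and an $\alpha$-optimal law must select $+$. If $\xi(x)>-2s$, then $F_+(x)\notin Y_T(s)$ and it must select $-$. Near the origin, the hyperplane $\xi=-2s+\alpha$ contains $c\alpha^{1-n}$ points at mutual $\ell^1$ distance at least $6\alpha$. By~(\ref{eq:wedge}), they require distinct boxes. $\blacksquare$
\end{pf}

\begin{rmk}
In example (i), take $\Omega=[-4,4]^n$. The walls coming from $3\pm x_i$, $i\ge2$, are at least $1$ on $\Omega$. The other walls of $d_S$ are pairwise distinct, since the linear part determines the constraint and the length of the word, and the constant term then determines the word. By the proof of Proposition~\ref{prop:affine}, all but countably many small levels are transversal. So Theorem~\ref{th:safe} is sharp under its own hypotheses.
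\end{rmk}

\begin{rmk}
It was pointed out in~\cite{zapreev} that the trees of~\cite{Girard2013} do not record the domain of the controller. This is unavoidable at these sizes. In example (i), take a small cube on which $\langle b_+,y\rangle>0$ and whose interior meets $\langle b_-,y\rangle=0$. It contains $c\alpha^{1-n}$ points with $\langle b_-,y\rangle=\alpha$ and mutual $\ell^1$ distances at least $4\alpha$. We have $h\ge s+\alpha$ at these points and, by~(\ref{eq:wedge}), $h<s$ at their pairwise minima. Thus separating $\{h\ge s+\alpha\}$ from $\{h<s\}$ takes at least $c\alpha^{1-n}$ boxes.
\end{rmk}

\section{Example}

The two-room building of~\cite{Girard2013} is a switched affine system with $\tau=5$ and
$$
A_0=\begin{pmatrix}-0.055&0.05\\0.05&-0.0533\end{pmatrix},\qquad A_1=A_0-0.0083\,e_1e_1^\top.
$$
Both matrices are symmetric and negative definite, so~(\ref{eq:stab}) holds for the Euclidean distance. Let $Y_S(s)=[20+s,22-s]^2$ with $|s|<1$. We check the condition of Proposition~\ref{prop:affine}.

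The linear part of a wall is the value at $t=5$ of $\pm e_i^\top e^{tA_{p_j}}\cdots e^{tA_{p_1}}$. Its entries are finite sums of terms $\gamma e^{\theta t}$ with $\gamma,\theta$ algebraic. By the Lindemann--Weierstrass theorem~\cite{baker}, the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence two linear parts which agree at $t=5$ agree for all $t$.

The off-diagonal entries of $A_p$ are positive, so its largest eigenvalue is simple and has a positive unit eigenvector $u_p$. As $t\to\infty$, $e^{tA_p}/\|e^{tA_p}\|$ tends to $u_pu_p^\top$, and the direction of the linear part tends to $\pm u_{p_1}^\top$. Finally $u_0\ne u_1$, because $A_0-A_1$ has no positive eigenvector. Thus walls with different first modes are different.

By Theorem~\ref{th:safe}, for all $s$ outside a set of Hausdorff dimension zero, the tree of the safety map has $O(\log(1/\eta))$ nodes. Consider now $Y_S(s)=[17.5+s,22.5-s]^2$ and $Y_T(s)=[20+s,22-s]^2$. For almost every $s$, the tree of the reachability map has $O(1/\eta)$ nodes by Theorem~\ref{th:reach}, and $O(\log(1/\eta))$ nodes suffice without time-optimality by Theorem~\ref{th:half}.

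The grids of~\cite{Girard2013} have about $2^{10}$ points per axis, and the reported sizes $27$ and $2249$ are consistent with these two rates. This comparison is only indicative: we have not estimated the constants, nor checked that the particular level $s=0$ is not exceptional.

\section{Conclusion}

We have determined the worst-case growth of tree representations of switching controllers, at almost every level, for incrementally exponentially stable systems with a fixed sampling period. For analytic data and $n\ge2$, the exponent is $n-2$ for safety and for reachability in bounded time, with logarithmic growth in the plane, and it is $n-1$ for time-optimal reachability. For $n\ge3$, the exponent $n-2$ holds for all data of smoothness $k$ exactly when $k\ge(n-1)/(n-2)$.

Our constants come from compactness arguments and depend on the level. It would be useful to make them explicit, and in particular to understand their growth when the sampling period tends to zero.

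\end{document}
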